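# Sharp Thresholds for the Failure of Gini Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract** Gini correlation screening orders predictors by the covariance between the response and the rank of each predictor. We ask when all these covariances can vanish in a linear model with a nonzero coefficient vector. For uncorrelated predictors with standard normal marginals, this is impossible if the Poincaré constant of the design is below $4+2\sqrt3$, and it occurs under every larger bound. With normal errors and boundedly many active predictors of fixed strength, the same number separates success from failure for a forward version of iterative Gini screening. We obtain the population threshold for a general class of marginals; over all log-concave marginals it equals 4. For exchangeable log-concave designs of growing dimension we find a second exact threshold, on an eigenvalue of the correlation matrix. In particular, all the screening covariances can vanish on log-concave designs with condition number arbitrarily close to 3.

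**Keywords** Gini correlation; variable screening; Poincaré constant; log-concave distribution

**2000 MR Subject Classification** 62H20; 62J05; 60E15

## 1 Introduction

When predictors far outnumber observations, it is common to discard most of them by a marginal statistic before fitting a model. Sure independence screening (SIS) of Fan and Lv [6] uses the Pearson correlation, and Li et al. [11] use Kendall's tau. Zhang, Liu, Zhang and Wang [16] proposed Gini correlation screening (GCS) and an iterative version (IGCS). Their utility is the Gini covariance [13]

$$u_j=\operatorname{cov}(Y,F_j(X_j)),$$

where $F_j$ is the distribution function of $X_j$.

The theorems of [16] assume that the $u_j$ separate active from inactive predictors. This is motivated by Lemma 2.1 there, which asserts that the Pearson covariance vanishes exactly when both Gini covariances do. Some failures of separation are expected, since correlated predictors can cancel an individual Pearson covariance too [7]. But on a nonsingular design the Pearson covariances cannot all vanish, and forward regression uses the remaining ones to recover the model [14].

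In this paper we determine how far this property carries over to GCS. Call a design *blind* if some linear model with a nonzero coefficient vector has $u_j=0$ for every $j$. We prove three results.

1. For a regular marginal law, we find the exact value of the Poincaré constant beyond which uncorrelated designs can be blind. For normal marginals it is $4+2\sqrt3$. Beyond this value, the set $\{j:u_j\ne0\}$ can even be the set of *inactive* predictors. In particular, Lemma 2.1 of [16] is false.
2. For normal marginals and errors, and boundedly many signals of fixed strength, the same value is the threshold for sure screening by a forward version of IGCS.
3. For exchangeable log-concave designs of growing dimension, we find the exact asymptotic range of the Gini utility of the sum of the predictors. This gives a threshold for blindness for every limiting marginal.

It is known that the two Gini correlations can have opposite signs, and that Gini regression breaks down when one regressor is a monotone function of another [15]. We know of no earlier threshold for well-conditioned designs. Our Lemma 2.1, the easy half of the first result, is a directional form of the Stein discrepancy bound of Courtade, Fathi and Pananjady [4]. The new part is a construction showing that it is optimal with exactly prescribed marginals and covariance.

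The third result uses the reflection method of Klartag [9] and Barthe and Cordero-Erausquin [1]. That method bounds the variance of symmetric statistics up to a constant factor, as does the recently proved Kannan–Lovász–Simonovits conjecture; see Bizeul, Klartag and Lehec [2]. Our question depends on the exact constant, which Letwin [10] obtained for quadratic forms but which we need for $\sum_jF_j(X_j)$. Both of our constructions tie a linear statistic to a nonlinear sum, an idea akin to the suspension argument of [2]. The second starts from the laws with independent exponential spacings studied by Pal and Pitman [12].

Section 2 states the population results, and Section 3 treats iterative screening. Examples are given in Section 4 and proofs in Section 5.

## 2 Gini Screening in the Linear Model

### 2.1 Gini Utilities and Their Relationship with the Pearson Covariances

Consider

$$Y=\beta^TX+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \mathcal A=\{j:\beta_j\neq0\}.$$

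The predictors $X_1,\dots,X_p$ have mean zero, variance one and bounded marginal densities $f_j$. Their covariance matrix $\Sigma$ has smallest eigenvalue $\lambda_{\min}>0$. Put $\Gamma_{jk}=\operatorname{cov}(F_j(X_j),X_k)$. The vectors of Gini utilities and of Pearson covariances are

$$u=\Gamma\beta,\qquad r=\Sigma\beta .$$

Thus a design is blind exactly when $\Gamma$ is singular. If $(X',Y')$ is an independent copy of $(X,Y)$, then

$$u_j=\tfrac14E\{(Y-Y')\operatorname{sgn}(X_j-X_j')\}.\tag{2.1}$$

GCS ranks the predictors by $|\tilde u_j|$, where $\tilde u_j$ is the U-statistic with this kernel.

The Poincaré constant $C_P(X)$ is the least $C$ such that

$$\operatorname{Var}g(X)\le C\,E|\nabla g(X)|^2\tag{2.2}$$

for all $C^1$ functions $g$ with bounded gradient. For a jointly normal design it is the largest eigenvalue of $\Sigma$. The ratio $C_P(X)/\lambda_{\min}$ therefore extends the condition number to non-normal designs. We write $\|\cdot\|$ for the operator norm.

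For a distribution function $F$ with bounded density $f$, define

$$m=\int f^2,\qquad \sigma^2=\int f^3-m^2,\qquad \kappa_F=1+\frac{m^2}{\sigma^2}\in(1,\infty].$$

These $m$ and $\sigma^2$ are the mean and variance of $f$ under $F$. Their values for $F_j$ are denoted by $m_j$ and $\sigma_j^2$.

**Lemma 2.1.** *If $1<\kappa<\infty$ and $\kappa\le\kappa_{F_j}$ for all $j$, then*

$$\sum_{j=1}^p\Big(\frac{u_j}{m_j}-r_j\Big)^2\le\frac{C_P(X)/\lambda_{\min}-1}{\kappa-1}\,|r|^2 .$$

*In particular, the design is not blind if $C_P(X)/\lambda_{\min}<\kappa$.*

### 2.2 Designs with Uncorrelated Predictors

If $\Sigma=I$ and all marginals equal $F$, Lemma 2.1 reads

$$\|\Gamma-mI\|\le\sigma\sqrt{C_P(X)-1}.$$

We show that every matrix strictly inside such a ball occurs as the restriction of $\Gamma$ to an invariant subspace. The marginal is subject to the following condition.

**C1.** $F$ has mean zero, variance one and $C_P(F)<\infty$. Its density is bounded. It is positive, continuous and nonconstant on an open interval $J$, and vanishes outside $J$.

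Divide $\{1,\dots,qN\}$ into $q$ blocks of size $N$. Let $B$ be the $qN\times q$ matrix whose columns are the indicators of the blocks divided by $\sqrt N$.

**Theorem 2.2.** *Assume (C1). Let $C>C_P(F)$, and let $M$ be a real $q\times q$ matrix with $\|M\|<\sqrt{C-1}$. For every sufficiently large $N$ there is a random vector $X\in\mathbb R^{qN}$, with all marginals equal to $F$, such that*

$$\Sigma=I,\qquad C_P(X)<C,\qquad \Gamma B=B(mI+\sigma M).$$

*Its law is invariant under permutations within blocks.*

**Corollary 2.3.** *Under (C1), the infimum of $C_P(X)/\lambda_{\min}$ over blind designs of any dimension with all marginals $F$ is*

$$\max\{\kappa_F,\,C_P(F)\}.$$

*For standard normal marginals this is $4+2\sqrt3$. Over blind designs with arbitrary log-concave marginals the infimum is $4$. These values are unchanged if we require $\Sigma=I$.*

### 2.3 Exchangeable Log-concave Designs

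The designs of Theorem 2.2 need not be jointly log-concave. We now impose this restriction on exchangeable designs, a class that includes the equicorrelated normal designs simulated in [16]. Consider a sequence of designs with $p\to\infty$.

**C2.** $X\in\mathbb R^p$ has a log-concave density that is invariant under permutations. Its coordinates have mean zero, variance one, distribution function $F_p$ and common correlation $\rho_p$.

**C3.** $F_p\to F$ weakly, and $1+(p-1)\rho_p\to\lambda\in(0,\infty)$.

Then $F$ is log-concave with mean zero and variance one. If $\lambda\le1$, the condition number of $\Sigma$ tends to $1/\lambda$.

On the orthogonal complement of $\mathbf 1=(1,\dots,1)^T$, the matrix $\Gamma$ has the eigenvalue

$$\tfrac12E\{(F_p(X_1)-F_p(X_2))(X_1-X_2)\}>0 .$$

Its remaining eigenvalue is

$$\eta_p=\operatorname{cov}\Big(\sum_jX_j,\,F_p(X_1)\Big),$$

the common Gini utility in the model $Y=\sum_jX_j+\varepsilon$. So the design is blind exactly when $\eta_p=0$. For $0<t<1$ put

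$$h(t)=f(F^{-1}(t)),\qquad K(t)=\int_0^t(h-m),\qquad k(t)=\frac{K(t)}{h(t)},$$

and define

$$\lambda_F=\frac1{m^2}\int_0^1k^2 .$$

**Theorem 2.4.** *Let $F$ be log-concave with mean zero and variance one, and let $\lambda>0$.*

*(i) Under (C2) and (C3), $\limsup_{p\to\infty}|\eta_p-m\lambda|\le m\sqrt{\lambda\lambda_F}$.*

*(ii) If $|\eta-m\lambda|<m\sqrt{\lambda\lambda_F}$, some sequence satisfying (C2) and (C3) has $\eta_p=\eta$ for all large $p$.*

*(iii) Always $\lambda_F\le2/3$.*

Hence, in large dimension, blindness is impossible for $\lambda>\lambda_F$ and occurs for every $\lambda<\lambda_F$. By (iii), uncorrelated sequences satisfying (C2) and (C3) are eventually not blind. Lemma 2.1 does not give this conclusion: with exponential marginals one always has $C_P(X)\ge4=\kappa_F$.

Part (i) uses exchangeability. We do not know whether an uncorrelated log-concave design without this symmetry can be blind.

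## 3 Iterative Screening

IGCS alternates screening with a penalized fit. We study its forward version, which adds one predictor at a time and refits by least squares. The data are $n$ independent copies of $(X,Y)$.

**Step 1.** Set $\mathcal M_0=\emptyset$.

**Step 2.** Regress $Y$ on the predictors in $\mathcal M_t$, and compute $\tilde u_j$ for $j\notin\mathcal M_t$ with the residual as response. Add an index maximizing $|\tilde u_j|$ to obtain $\mathcal M_{t+1}$.

**Step 3.** Stop after $d$ steps, or when no predictor is left. Call the selected set $\mathcal M_d$.

**Theorem 3.1.** *Suppose that every predictor is $N(0,1)$, that $\varepsilon\sim N(0,1)$ is independent of $X$, and that $\log p=o(n)$.*

*(i) Fix positive numbers $s,\lambda,\beta_-,\beta_+$ and $C<(4+2\sqrt3)\lambda$. There is a constant $d$ such that $P(\mathcal A\subset\mathcal M_d)\to1$ whenever*

$$C_P(X)\le C,\qquad\lambda_{\min}\ge\lambda,\qquad|\mathcal A|\le s,\qquad\beta_-\le|\beta_j|\le\beta_+\quad(j\in\mathcal A).$$

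*(ii) Fix $C>4+2\sqrt3$. There are an integer $s$ and, for each $p\ge s$, a design with $\Sigma=I$ and $C_P(X)\le C$ with the following property. Let $Y=X_1+\dots+X_s+\varepsilon$, $p\to\infty$ and $d=o(p)$. Then, with probability tending to one, the $d$ predictors ranked highest by GCS are all inactive. If also $d\log p=o(\sqrt n)$, then $P(\mathcal M_d\cap\mathcal A=\emptyset)\to1$. On the same designs, SIS ranks the active predictors first with probability tending to one.*

## 4 Examples

**Example 1.** Table 1 lists both thresholds for four standardized marginals.

**Table 1.** Critical Poincaré constant (Corollary 2.3) and critical eigenvalue (Theorem 2.4)

| Marginal | $\kappa_F$ | $\lambda_F$ | Condition number $1/\lambda_F$ |
|---|---|---|---|
| Exponential | $4$ | $1/3$ | $3$ |
| Laplace | $4$ | $1/6$ | $6$ |
| Logistic | $6$ | $1/\pi^2$ | $\pi^2$ |
| Normal | $4+2\sqrt3$ | $\log(8-4\sqrt3)$ | $\approx14.4$ |

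In the first three rows, $h$ is proportional to $1-t$, $\min(t,1-t)$ and $t(1-t)$. Accordingly $k$ equals $t/2$, $(2t-1)/4$ and $(2t-1)/6$, while $m^2$ equals $1/4$, $1/8$ and $\pi^2/108$. Cheeger's inequality bounds $C_P(F)$ by $4$, $2$ and $48/\pi^2$, so $C_P(F)\le\kappa_F$.

For the normal law, $C_P(F)=1$, $m^2=1/(4\pi)$ and $\int f^3=1/(2\pi\sqrt3)$. If $c_i$ are the coefficients of $f$ in the orthonormal Hermite basis, then $\int k^2=\sum_{i\ge1}c_i^2/i$ and $\sum_{i\ge0}c_i^2\rho^i=1/(2\pi\sqrt{4-\rho^2})$. Therefore

$$\lambda_F=\int_0^1\Big(\frac2{\sqrt{4-\rho^2}}-1\Big)\frac{d\rho}\rho=\log(8-4\sqrt3).$$

**Example 2.** Take normal marginals, $C>4+2\sqrt3$ and $q=2$ in Theorem 2.2. Let $M$ have first column $(-m/\sigma,t)^T$, with $t>0$ small, and second column zero. Let $Y=S+\varepsilon$, where $S$ is the sum of the first block and $\varepsilon$ is independent normal noise. Then

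$$(r_j,u_j)=(1,0)\ \text{ for }j\in\mathcal A,\qquad (r_j,u_j)=(0,\sigma t)\ \text{ for }j\notin\mathcal A .$$

Thus the population version of GCS selects exactly the inactive predictors.

The other Gini covariance, $v_j=\operatorname{cov}(X_j,G(Y))$ with $G$ the distribution function of $Y$, behaves differently. Since $E(G(Y)\mid S)$ is strictly increasing in $S$, we have $\sum_{j\in\mathcal A}v_j>0$. By symmetry every active $v_j$ is positive. The two Gini correlations are therefore not interchangeable for screening.

## 5 Proof of Theorems

The letter $c$ denotes positive constants that do not depend on the dimension.

**Proof of Lemma 2.1.** The marginals have densities, so by mollification (2.2) extends to sums of Lipschitz functions of single coordinates. Put $\Delta_j=u_j/m_j-r_j$, $Q=(\kappa-1)|\Delta|^2+|r|^2$ and

$$g(x)=(\kappa-1)\sum_j\Delta_j\{F_j(x_j)/m_j-x_j\}+r^Tx .$$

Then $\operatorname{cov}(g(X),\beta^TX)=Q$. The variable $f_j(X_j)/m_j-1$ has mean zero and variance at most $1/(\kappa-1)$, so $E|\nabla g|^2\le Q$. The Cauchy–Schwarz inequality and (2.2) give

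$$Q^2\le C_P(X)\,Q\,\beta^T\Sigma\beta\le C_P(X)\,Q\,|r|^2/\lambda_{\min}.$$

This is the stated inequality. If $u=0$ and $\beta\ne0$, its left side equals $|r|^2>0$, which forces $C_P(X)/\lambda_{\min}\ge\kappa$. □

**Proof of Theorem 2.2.** We start from independent predictors, remove their fluctuations in $2q$ directions, and replace these by normal fluctuations with a chosen covariance.

Put $H_1(x)=x$ and $H_2(x)=(F(x)-mx)/\sigma$. Their derivatives are bounded and orthonormal in $L^2(F)$. Fix $C'$ with

$$\max\{C_P(F),1+\|M\|^2\}<C'<C .$$

The construction has as parameter a $2q\times q$ matrix $b$, with symmetric upper block $b_1$ and arbitrary lower block $b_2$. It ranges over a closed ball $\mathcal B$ centred at $b^*=(I,M)$. We take the ball so small that $b_1$ is positive definite and $\|b\|^2\le C'$ throughout.

Fix $\delta>0$. Choose smooth $\psi_1,\psi_2$, supported in a compact interval $J_0\subset J$ and orthonormal in $L^2(F)$, with $\|\psi_a-H_a'\|_{L^2(F)}\le\delta$. Let $V_a$ be the primitive of $\psi_a$ with $\int V_a\,dF=0$. Below, $c$ may depend on $\delta$, and $o(1)$ refers to $N\to\infty$, uniformly in $b$.

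*Step 1: the construction.* Define $T:\mathbb R^{qN}\to\mathbb R^{2q}$ by

$$T_{a,l}(x)=N^{-1/2}\sum_{j\in\text{block }l}V_a(x_j).$$

Let $A(x)$ be the matrix with columns $\nabla T_{a,l}(x)$. Then $\|A\|\le c$, and both $A$ and $A^TA$ are $cN^{-1/2}$-Lipschitz functions of $x$.

Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $z\in\mathbb R^q$ put $R=(1+|T(x)|^2+|z|^2)^{1/2}$ and

$$\chi=\varphi\big(N^{1/4}\|A^TA-I\|_{HS}\big)\,\varphi\Big(\frac{\log R}{\log\log N}\Big),\qquad \Phi(x,z)=x+\chi A\,(bz-T).$$

Let $\xi$ have independent coordinates with law $F$, let $\zeta\sim N(0,I_q)$ be independent of $\xi$, and set $X^0=\Phi(\xi,\zeta)$. This law is invariant under permutations within blocks.

*Step 2: the Poincaré constant.* On the support of $\chi$ we have

$$R\le\log^2N,\qquad |bz-T|\le cR,\qquad|\nabla\chi|\le cN^{-1/4}+\frac c{R\log\log N}.$$

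Also $AA^T=P+o(1)$ there, where $P$ is the orthogonal projection onto the range of $A$. The terms of $D\Phi$ in which $\chi$ or $A$ is differentiated are thus $o(1)$. Uniformly in $(x,z)$, in operator norm,

$$D_x\Phi=I-\chi P+o(1),\qquad D_z\Phi=\chi Ab+o(1).$$

Since $(1-\chi)^2+\chi^2\le1$,

$$C'D_x\Phi D_x\Phi^T+D_z\Phi D_z\Phi^T\preceq C'\{(I-\chi P)^2+\chi^2P\}+o(1)I\preceq(C'+o(1))I .$$

By tensorization, $\operatorname{Var}g(\xi,\zeta)\le C'E|\nabla_xg|^2+E|\nabla_zg|^2$. Applying this to functions of $\Phi$ gives $C_P(X^0)\le C'+o(1)$.

*Step 3: the marginals.* For $j$ in block $l$,

$$\Phi_j-x_j=\chi N^{-1/2}\sum_a\psi_a(x_j)(bz-T)_{a,l}.$$

With the other variables fixed, $x_j\mapsto\Phi_j$ is the identity outside $J_0$. It differs from the identity by $o(1)$ in $C^1$, uniformly in those variables.

On $J_0$ the density $f$ is uniformly continuous and bounded below. By a change of variables, $X_j^0$ therefore has a density that is continuous on $J$, equals $f$ outside $J_0$, and equals $(1+o(1))f$ uniformly on $J_0$. Let $F_l^0$ be its distribution function.

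The map $Q_l=F^{-1}\circ F_l^0$, extended by the identity outside $J$, is $C^1$. It is the identity outside $J_0$, and $Q_l'\to1$ uniformly. Put $X_j=Q_l(X_j^0)$. Every $X_j$ has law $F$, and $C_P(X)\le C'+o(1)<C$.

*Step 4: the covariances.* At $(\xi,\zeta)$ we have $E\|A^TA-I\|_{HS}^2=O(1/N)$ and $ER^4=O(1)$. Hence $\chi=1$ with probability tending to one. Taylor's formula gives

$$T(X^0)=T(\xi)+\chi A^TA\{b\zeta-T(\xi)\}+O(N^{-1/2}\log^4N),$$

so $T(X^0)-b\zeta\to0$ in $L^2$.

Let $S_a=B^T(H_a(X_j))_j\in\mathbb R^q$. The Poincaré inequality for $X^0$ yields, with $j$ in block $l$,

$$\operatorname{Var}\{S_{a,l}-T_{a,l}(X^0)\}\le C\,E\{H_a'(X_j)Q_l'(X_j^0)-\psi_a(X_j^0)\}^2\le C\delta^2+o(1).$$

Define

$$\Psi(b)=\big(\operatorname{cov}(S_1,S_1),\operatorname{cov}(S_2,S_1)\big),\qquad\Psi_0(b)=(b_1^2,\,b_2b_1).$$

By the last two estimates, $\sup_{\mathcal B}|\Psi-\Psi_0|$ is as small as we wish if $\delta$ is small and then $N$ is large. The map $\Psi$ is continuous, because $X$ is continuous in $b$ and $X-\xi$ is bounded. The map $\Psi_0$ is a homeomorphism of $\{b:b_1\succ0\}$ and fixes $b^*$.

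It follows that $b\mapsto b^*+b-\Psi_0^{-1}(\Psi(b))$ maps $\mathcal B$ continuously into itself. Brouwer's theorem provides a fixed point, and there $\Psi(b)=(I,M)$. This says

$$B^T\Sigma B=I,\qquad B^T\Gamma B=mI+\sigma M .$$

The variances are one, and each covariance depends only on the blocks of its two indices. So the first identity gives $\Sigma=I$. By the same symmetry, $\Gamma$ preserves the range of $B$. So the second gives $\Gamma B=B(mI+\sigma M)$. □

**Proof of Corollary 2.3.** The lower bound follows from Lemma 2.1, together with $C_P(X)\ge C_P(F)$ and $\lambda_{\min}\le1$. For the upper bound use Theorem 2.2 with $q=1$ and $M=-m/\sigma$. Then $1+M^2=\kappa_F$ and $\Gamma\mathbf 1=0$. The normal value was computed in Example 1.

If $F$ is log-concave, then $h$ is concave [3]. Favard's inequality for nonnegative concave functions, $\int_0^1h^2\le\frac43(\int_0^1h)^2$, says that $\kappa_F\ge4$. Lemma 2.1 gives the lower bound 4, and Laplace marginals give the matching upper bound. □

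For Theorem 2.4 we need a variance inequality. Let $Z$ have a smooth, positive, log-concave and permutation invariant density $\rho$ on the hyperplane $\mathbf 1^\perp$. Put $\alpha_{ij}=e_i-e_j$. For $i<j$, let $a_{ij}$ be a bounded continuous function that changes sign when $z_i$ and $z_j$ are exchanged. Define

$$w_{ij}(z)=w_{ji}(z)=\frac1{\rho(z)}\int_0^\infty(a_{ij}\rho)(z+t\alpha_{ij})\,dt,\qquad W=\sum_{i<j}w_{ij}\alpha_{ij}\alpha_{ij}^T .$$

The matrix $W$ is linear in $(a_{ij})$, and

$$\|W\|_*^2:=E\|W(Z)\|_{HS}^2=\sum_iE\Big(\sum_{j\ne i}w_{ij}\Big)^2+\sum_{i\ne j}Ew_{ij}^2 .$$

**Lemma 5.1.** *(a) If $G$ is a function on $\mathbf 1^\perp$ with $\nabla G=\sum_{i<j}a_{ij}\alpha_{ij}$, then $\operatorname{Var}G(Z)\le\|W\|_*^2$.*

*(b) The function $w_{ij}$ is unchanged when $z_i$ and $z_j$ are exchanged. For $z_i\ge z_j$,*

$$|w_{ij}(z)|\le\int_0^\infty|a_{ij}(z+t\alpha_{ij})|\,dt .$$

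*(c) $\|w_{ij}(Z)\|_2\le\|Z_i-Z_j\|_4\,\|a_{ij}(Z)\|_4$.*

**Proof.** Let $L=\Delta+\nabla\log\rho\cdot\nabla$. We use two facts from [1, Section 2]. The functions $L\psi$, $\psi\in C_c^2$, are dense among the centred functions in $L^2(\rho)$. By log-concavity they satisfy $E(L\psi)^2\ge E\|\nabla^2\psi\|_{HS}^2$.

Since $\partial_{\alpha_{ij}}(w_{ij}\rho)=-a_{ij}\rho$, two integrations by parts give

$$-E(GL\psi)=E(\nabla G\cdot\nabla\psi)=E\langle W,\nabla^2\psi\rangle\le\|W\|_*\|L\psi\|_2 .$$

This proves (a).

Now condition on a line parallel to $\alpha_{ij}$, with coordinate $y=(z_i-z_j)/2$. Write $\pi$ for the conditional density and $E_0$ for conditional expectation. The density $\pi$ is even and log-concave, and $a=a_{ij}$ is odd. Hence

$$w(y)=\frac1{\pi(y)}\int_{|y|}^\infty a\pi .$$

As $\pi$ is nonincreasing on $[0,\infty)$, (b) follows.

By log-concavity, the ratio $\pi(y)^{-1}\int_y^\infty\pi$ is nonincreasing. For $y\ge0$ it is thus at most $1/(2\pi(0))$, which is at most $2E_0|y|$ because $\pi\le\pi(0)$. By the Cauchy–Schwarz inequality,

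$$w(y)^2\pi(y)\le2E_0|y|\int_{|y|}^\infty a^2\pi .$$

Integration gives $E_0w^2\le2E_0|y|\cdot E_0(|y|a^2)$. Taking expectations and applying Hölder's inequality proves (c). □

**Proof of Theorem 2.4.** A log-concave density of variance one is bounded by 1, and its fourth central moment is bounded by a universal constant. If log-concave laws converge weakly to $F$, their moments converge, and their densities converge locally uniformly on the interior $J$ of the support of $F$; see [5].

*Part (i).* By adding a sufficiently small independent $N(0,\epsilon_pI)$ vector and rescaling, we may assume that $Z=X-\bar X\mathbf 1$ has a smooth positive density. By (2.1), this changes $\eta_p$ as little as we wish, and (C2) and (C3) are preserved.

Let $D(z)\in\mathbf 1^\perp$ be a bounded continuous vector field that commutes with permutations. Then $D=\sum_{i<j}p^{-1}(D_i-D_j)\alpha_{ij}$. By Lemma 5.1(c), the matrix associated with this representation satisfies

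$$\|W\|_*\le c\sqrt p\,\|D_1(Z)\|_4 .\tag{5.1}$$

In particular, $\operatorname{Var}\{p^{-1}\sum_j\phi(Z_j)\}=O(1/p)$ for every smooth bounded Lipschitz $\phi$. Also $\bar X\to0$ in probability, by (C3). Hence the empirical law of $Z_1,\dots,Z_p$ converges to $F$ in probability.

Put $S=\sqrt p\,\bar X$ and $G(z)=\sum_jF_p(z_j)$. Then

$$p^{-1/2}\sum_jF_p(X_j)=p^{-1/2}G(Z)+S\int_0^1\frac1p\sum_jf_p(Z_j+t\bar X)\,dt .$$

The integral is bounded and tends to $m$ in probability. Moreover $ES^2\to\lambda$ and $ES^4=O(1)$. Taking the covariance with $S$ gives

$$\eta_p=m\lambda+\operatorname{cov}\{S,p^{-1/2}G(Z)\}+o(1).\tag{5.2}$$

Since the smoothing can be arbitrarily small, (5.2) holds for every sequence satisfying (C2) and (C3). It remains to prove

$$\limsup_p p^{-1}\operatorname{Var}G(Z)\le\int_0^1k^2 .\tag{5.3}$$

To get the exact constant, we represent most of $\nabla G$ using only pairs of nearby coordinates. Let $b$ be Lipschitz with compact support in $J$. Let $\omega$ be a smooth, even, compactly supported density that is nonincreasing on $[0,\infty)$, and put $\omega_\epsilon(x)=\epsilon^{-1}\omega(x/\epsilon)$. Define

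$$a(x,y)=-2b\Big(\frac{x+y}2\Big)\omega_\epsilon'(x-y),\qquad U(x,y)=\Big|b\Big(\frac{x+y}2\Big)\Big|\,\omega_\epsilon(x-y).$$

Write $\bar a(x)$ and $\bar U(x)$ for their integrals against $f(y)\,dy$.

The function $a$ is antisymmetric, so $a_{ij}=a(z_i,z_j)/p$ is admissible in Lemma 5.1. It produces the vector field with components $p^{-1}\sum_ja(z_i,z_j)$. By Lemma 5.1(b),

$$|w_{ij}(z)|\le U(z_i,z_j)/p .$$

The functions $a$ and $U$ are bounded and Lipschitz. Convergence of the empirical law therefore gives $\limsup p^{-1/2}\|W\|_*\le\|\bar U\|_{L^2(F)}$ for this field.

The rest of $\nabla G$ is the field

$$D_i(z)=f_p(z_i)-\frac1p\sum_jf_p(z_j)-\frac1p\sum_ja(z_i,z_j),$$

and $\|D_1(Z)\|_4\to\|f-m-\bar a\|_{L^4(F)}$. Lemma 5.1(a), the triangle inequality and (5.1) yield

$$\limsup_p\{p^{-1}\operatorname{Var}G(Z)\}^{1/2}\le\|\bar U\|_{L^2(F)}+c\|f-m-\bar a\|_{L^4(F)} .\tag{5.4}$$

The density $f$ is locally Lipschitz on $J$. For small $\epsilon$, integration by parts gives

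$$\bar a(x)=-\int\Big\{b'\Big(\frac{x+y}2\Big)f(y)+2b\Big(\frac{x+y}2\Big)f'(y)\Big\}\omega_\epsilon(x-y)\,dy .$$

As $\epsilon\to0$, we obtain $\bar a\to-(bf^2)'/f$ and $\bar U\to|b|f$, boundedly and almost everywhere on $J$.

Let $\chi_\delta$ vanish outside $[\delta,1-\delta]$, equal 1 on $[2\delta,1-2\delta]$, and be linear in between. Choose $b$ so that $bf^2=-(\chi_\delta K)\circ F$. As $\epsilon\to0$, the right side of (5.4) tends to

$$\|\chi_\delta k\|_{L^2(0,1)}+c\|K'-(\chi_\delta K)'\|_{L^4(0,1)} .$$

The function $K$ is Lipschitz and vanishes at 0 and 1, so the second term tends to zero with $\delta$. This proves (5.3). Part (i) follows from (5.2) and the Cauchy–Schwarz inequality.

*Part (ii).* The functions $\ell/h$, $\ell\in C_c^\infty(0,1)$, are dense in $L^2(0,1)$. We can therefore choose $g=\ell/h$ with

$$\int g^2=\lambda,\qquad\int gk>|\eta-m\lambda| .$$

For a sequence $\nu=(\nu_0,\dots,\nu_p)$ with $\nu_0=\nu_p=0$, define, in terms of order statistics,

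$$\Lambda_\nu(x)=\sum_{i=1}^{p-1}\nu_i(x_{(i+1)}-x_{(i)})=\sum_{i=1}^p(\nu_{i-1}-\nu_i)x_{(i)} .$$

If $\nu$ is concave, the last coefficients are nondecreasing. By the rearrangement inequality, $\Lambda_\nu$ is then a maximum of linear functions and hence convex.

Let $t_i=i/p$ and $\tau\in[-1,1]$. For $0<i<p$ put

$$\nu_i=p\,h(t_i)+p^{3/4}\|\ell''\|_\infty t_i(1-t_i),\qquad\mu_i=\tau\ell(t_i),$$

with zero values at $i=0,p$. Both sequences $\nu\pm p^{3/4}\mu$ are concave. Consequently

$$V(x)=\Lambda_\nu(x)+p^{3/4}|\bar x-\Lambda_\mu(x)|=\max_\pm\big\{\Lambda_{\nu\mp p^{3/4}\mu}(x)\pm p^{3/4}\bar x\big\}$$

is convex and symmetric.

Draw a vector from the density proportional to $e^{-V}$. By a linear change of variables, its spacings are $E_i/\nu_i$ and the average of its coordinates is

$$\sum_i\mu_iE_i/\nu_i+p^{-3/4}L_0 .$$

Here the $E_i$ are standard exponential, $L_0$ is standard Laplace, and all are independent. Add one independent $N(0,\lambda(1-\tau^2)/p)$ variable to all coordinates, and centre. The resulting vector $X$ is exchangeable and log-concave. Uniformly in $\tau$,

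$$p\operatorname{Var}\bar X=p\sum_i\mu_i^2/\nu_i^2+2p^{-1/2}+\lambda(1-\tau^2)\to\lambda .$$

The order statistics of $Z=X-\bar X\mathbf 1$ are

$$Z_{(j)}=\sum_i\{t_i-1(i\ge j)\}E_i/\nu_i .$$

Let $j/p\to s\in(0,1)$. Concavity gives $h(t)\ge c\min(t,1-t)$, so the coefficients of the $E_i$ are $O(1/p)$. Therefore, in $L^2$,

$$Z_{(j)}\to\int_0^1\frac{t-1(t\ge s)}{h(t)}\,dt=F^{-1}(s).$$

The last equality uses $(F^{-1})'=1/h$ and $\int_0^1F^{-1}=0$. Thus the marginal of $X$ converges to $F$, and its variance to one, for any choice of $\tau=\tau_p$. Rescaling to unit variance gives (C2) and (C3), and does not affect the limit computed next.

For Lipschitz $\phi$ we have $\operatorname{cov}(E_i,\phi(E_i))=E\{E_i\phi'(E_i)\}$. Hence, for fixed $\tau$, bounded convergence gives

$$\begin{aligned}\operatorname{cov}\{S,p^{-1/2}G(Z)\}&=\sum_{i,j}\frac{\mu_i}{\nu_i^2}\{t_i-1(i\ge j)\}\,E\{E_if_p(Z_{(j)})\}\\&\to\tau\int_0^1\frac{\ell(t)}{h(t)^2}\Big(mt-\int_0^th\Big)dt=-\tau\int gk .\end{aligned}$$

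By (5.2), for large $p$ the values of $\eta_p$ at $\tau=-1$ and $\tau=1$ lie on opposite sides of $\eta$. For fixed $p$, (2.1) and dominated convergence show that $\eta_p$ is continuous in $\tau$. Some $\tau_p$ therefore gives $\eta_p=\eta$.

*Part (iii).* Concavity gives $h(ts)\ge th(s)$, so $\int_0^th\ge mt^2$. In the same way $\int_t^1h\ge m(1-t)^2$. Hence $|K(t)|\le mt(1-t)$.

By Hoeffding's formula for the variance of $F$,

$$1=\int_0^1\!\!\int_0^1\frac{\min(s,t)-st}{h(s)h(t)}\,ds\,dt .$$

For fixed $t$, the numerator has mass $t(1-t)/2$ and barycentre $(1+t)/3$. Since $1/h$ is convex, Jensen's inequality gives

$$\int_0^1\frac{\min(s,t)-st}{h(s)}\,ds\ge\frac{t(1-t)}{2h((1+t)/3)} .$$

The function $h(s)/s$ is nonincreasing. So for $t\le1/2$,

$$h\Big(\frac{1+t}3\Big)\le\frac{1+t}{3t}\,h(t)\le\frac{h(t)}{3t(1-t)} .$$

The outer inequality holds for $t\ge1/2$ by reflection. Therefore

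$$1\ge\frac32\int_0^1\frac{t^2(1-t)^2}{h(t)^2}\,dt\ge\frac32\lambda_F .\qquad\Box$$

**Proof of Theorem 3.1.** Let $\delta_n=\{\log(2p)/n\}^{1/2}$. Consider the sample second moments of $(X,\varepsilon)$, and the U-statistics estimating $\Gamma_{jk}$ and $\operatorname{cov}(\varepsilon,F(X_j))$. Their largest error is $O_P(\delta_n)$. For the moments this follows from Bernstein's inequality and a union bound. For the U-statistics, whose kernels are uniformly sub-Gaussian, it follows in the same way from Hoeffding's representation as averages of means of independent terms. Note also that $\tilde u_j$ is linear in the response.

*Part (i).* Let $X^T\beta^{(t)}$ be the population residual of $X^T\beta$ after projection on the predictors in $\mathcal M_t$, and put $u^{(t)}=\Gamma\beta^{(t)}$. For fixed $d$, the statistics in Step 2 differ from $u^{(t)}$ by $o_P(1)$, uniformly over coordinates and over selected sets of size at most $d$.

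Suppose $\mathcal A\not\subset\mathcal M_t$. Apply Lemma 2.1 to the subvector indexed by $\mathcal A\cup\mathcal M_t$, with coefficients $\beta^{(t)}$. Its vector of Pearson covariances vanishes on $\mathcal M_t$ and has norm at least $\lambda\beta_-$. With $\theta^2=(C/\lambda-1)/(3+2\sqrt3)<1$, we get

$$\max_{j\in\mathcal A\setminus\mathcal M_t}|u_j^{(t)}|\ge3\delta,\qquad\text{where}\quad3\delta=m(1-\theta)\lambda\beta_-/\sqrt s .$$

With probability tending to one, every index $j$ chosen at such a step has $|u_j^{(t)}|\ge2\delta$.

Applying (2.2) to $\sum_ja_jF(X_j)$ and using $f\le1$ shows that $|\Gamma b|^2\le C\operatorname{Var}(b^TX)$ for all $b$. Also $\operatorname{Var}(\beta^TX)\le Cs\beta_+^2$, and successive differences of the residuals are orthogonal. So, with $L=C^2s\beta_+^2/\delta^2$, for all $t$ and all $t_0<t_1<\cdots$,

$$|u^{(t)}|^2\le L\delta^2,\qquad\sum_i|u^{(t_{i+1})}-u^{(t_i)}|^2\le L\delta^2 .$$

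Divide the steps with $\mathcal A\not\subset\mathcal M_t$ into phases. Start a new phase whenever $u^{(t)}$ is at distance more than $\delta$ from its value at the start of the current phase. There are at most $L+1$ phases.

The indices chosen in a phase are distinct, and each has utility at least $\delta$ in absolute value at the start of that phase. A phase therefore has at most $L$ steps. Any integer $d>L(L+1)$ proves (i).

*Part (ii).* For $(X_1,\dots,X_s)$ take the design of Theorem 2.2 with $q=1$ and $M=-m/\sigma$. Append $p-s$ independent standard normal predictors. Then $\Sigma=I$, $C_P(X)\le C$ and $u=0$. The Pearson covariances equal 1 on $\mathcal A$ and 0 elsewhere, which gives the claim about SIS.

The $s$ active statistics are centred U-statistics, so they are $O_P(n^{-1/2})$. For an inactive predictor with ranks $R_{ij}$,

$$\tilde u_j=\frac1{n(n-1)}\sum_iY_i\Big(R_{ij}-\frac{n+1}2\Big).$$

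Given the responses, these statistics are independent and identically distributed. By the central limit theorem for linear rank statistics [8], the conditional law of $\sqrt n\,\tilde u_j$ tends to $N(0,\operatorname{Var}Y/12)$ almost surely. Hence for each $x$ there is $c_x>0$ such that, with probability tending to one, at least $c_xp$ inactive predictors have $\sqrt n|\tilde u_j|>x$. Since $d=o(p)$ and $x$ is arbitrary, the claim about GCS follows.

Finally, assume $d\log p=o(\sqrt n)$, and let $\mathcal M$ be any set of at most $d$ inactive indices. All estimates below are uniform in $\mathcal M$. The sample Gram matrix on $\mathcal M$ differs from $I$ by $O_P(d\delta_n)=o_P(1)$ in maximum row sum norm. So the fitted coefficients are all $O_P(\delta_n)$.

We have $\Gamma_{jk}=0$ for $k\in\mathcal M$ and $j\notin\mathcal M$. Replacing $Y$ by the residual therefore changes each $\tilde u_j$, $j\notin\mathcal M$, by $O_P(d\delta_n^2)=o_P(n^{-1/2})$. By the preceding count, with probability tending to one an inactive predictor is chosen at each of the first $d$ steps. □
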